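# Linear Invariant Feature Selection with a Margin Takes Time Exponential Only in the Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Invariant Risk Minimization (IRM) identifies $k$ invariant features among $d$ from $\mathrm{poly}(k)\log d$ samples, but it does so by searching over subsets, and the general problem is NP-hard. We identify a quantity that controls this cost. The *slope shift* $D$ is the total squared change, across environments, of the pairwise regression slopes that involve an invariant feature. We consider well-conditioned sub-Gaussian linear models in which sparse IRM succeeds with a constant margin on sets of $O(k)$ features. We give a randomized hard-thresholding algorithm that estimates the invariant predictor to accuracy $\varepsilon$ from $O((k^2+k/\varepsilon^2)\log d)$ samples, in time $(2/\varepsilon)^{O(1+D)}$ times a fixed polynomial. Neither $k$ nor $d$ enters the exponent, and no causal graph or form of intervention is assumed. For bounded $D$, the algorithm attains the minimax rate of sparse regression in polynomial time once there are order $k^2\log d$ samples. The slope shift is bounded in standard anti-causal models, under low-rank covariance shifts, and for Gaussian environments with constant overlap. We also prove that, under the randomized Gap Exponential Time Hypothesis, time $2^{\Omega(D)}$ is necessary at a small constant accuracy.

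## 1 INTRODUCTION

A model trained on pooled data will use any feature that predicts the label, including features whose relation to the label will change at test time. Invariant Causal Prediction (Peters et al., 2016) and IRM (Arjovsky et al., 2019) use several training environments to reject such features. For linear models the statistical side of this idea is well understood. A sparse invariance objective recovers the $k$ invariant features from a sample whose size is logarithmic in the dimension $d$ (Zhou et al., 2022; Fan et al., 2024; Du and Banerjee, 2025). These guarantees concern the global minimizer of a combinatorial problem.

Du and Banerjee (2025) ask whether iterative hard thresholding (IHT) can replace the combinatorial search. Their answer leaves two difficulties. First, their error bound for IHT contains a term proportional to the label noise, which does not shrink with the sample size. Second, their environments differ only in the noise variances of the spurious features. Some restriction is unavoidable, because Gu et al. (2025) proved the general problem NP-hard. It has been unclear which property of such models makes them easy.

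We show that one property suffices: the relations between the invariant features and the other features change by a bounded total amount. We measure this amount by the slope shift $D$. The shift may be strong in any particular direction, and it may affect every invariant feature. Changes in the correlations among the spurious features do not count toward it.

All of our results assume bounded eigenvalues, sub-Gaussian tails, and a constant margin for the sparse IRM objective.

**An efficient algorithm.** We estimate the invariant predictor to accuracy $\varepsilon$ in time $(2/\varepsilon)^{O(1+D)}$ times a fixed polynomial (Theorem 1). There is no error floor. For bounded $D$, this gives exact feature selection in polynomial time from $\mathrm{poly}(k)\log d$ samples, provided the invariant coefficients are at least $1/\mathrm{poly}(k)$ in size.

**A matching lower bound.** Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), a small constant accuracy requires time $2^{\Omega(D)}$ (Theorem 2). At that accuracy, polynomial time is possible for $D=O(\log d)$ and impossible for $D=\omega(\log d)$.

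**Overlap implies tractability.** Suppose the features are centered Gaussian and any two environments overlap in probability mass at least $\omega$. Then constant accuracy takes time polynomial in the input size and $1/\omega$ (Section 5). So in this setting, hard Gaussian instances must contain environments that a single unlabeled example almost always tells apart.

## 2 RELATED WORK

**Invariant Risk Minimization** Rosenfeld et al. (2021) and Kamath et al. (2021) describe failures of IRM and its relaxations. Zhou et al. (2022) add a sparsity constraint, and Du and Banerjee (2025) give a corrected finite-sample analysis. Fan et al. (2024) treat the general linear model, which is the one we study. We use their focused penalty to compare candidate solutions. Recent optimization methods for sparse invariance objectives include mixed-integer programming (Zhang et al., 2026) and a proximal method with local and conditional global convergence guarantees (Feng et al., 2026).

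**Computational Limits** The NP-hardness result of Gu et al. (2025) persists when the covariance of the invariant features is fixed. Their gaps shrink with the dimension, whereas our lower bound has constant margin and constant error. Zhou et al. (2026) obtain an average-case barrier from an assumed sparse recovery primitive.

Efficient methods are known under additive interventions on a fixed structural model (Rothenhäusler et al., 2019; Shen et al., 2023; Wang et al., 2024). Gu et al. (2025) give an efficient method when invariance is already visible on small subsets of features. One of our update directions uses their idea of thresholding each feature in proportion to its heterogeneity. We need neither of these two structural assumptions.

**Sparse and Randomized Search** Our projection step is that of IHT (Blumensath and Davies, 2009; Jain et al., 2014). Repeating a short random walk until one run succeeds follows Schöning (1999). Paying exponentially only for a few important directions is reminiscent of subspace enumeration (Arora et al., 2015). Our random step is analyzed with the Gaussian shift idea behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). The lower bound adapts Ta-Shma's (2015) proof of the isolation lemma, and accepts an exponentially small isolation probability, as Calabro et al. (2008) do.

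## 3 PROBLEM SETTING

### 3.1 IRM SETTING

There are $m$ environments, each supplying $n$ independent samples of $(x,y)\in\mathbb R^d\times\mathbb R$. We write $\operatorname{avg}_e$ for the average over environments and define
$$\Sigma^e=\mathbb E^e[xx^\top],\qquad \mathcal R^e(\beta)=\mathbb E^e(y-\beta^\top x)^2,\qquad G^e(\beta)=\mathbb E^e[x(y-\beta^\top x)].$$
Their averages are $\Sigma$, $\mathcal R(\beta)$ and $r(\beta)$. Thus $\nabla\mathcal R=-2r$. Hats denote empirical versions.

For $a\in\mathbb R^m$, let $|a|^2=\operatorname{avg}_e(a^e)^2$. For an array indexed by features, let $\|a\|^2=\sum_j|a_j|^2$. The array $a_T$ equals $a$ on $T$ and zero elsewhere.

### 3.2 DATA GENERATION

The invariant predictor $\beta^*$ has support $S^*$ of size $k\ge1$, and it satisfies
$$G^e_j(\beta^*)=0\qquad\text{for all } j\in S^* \text{ and all } e. \tag{1}$$
The remaining features may be correlated with the noise $y-\beta^{*\top}x$, differently in each environment. A single constant $K\ge2$ bounds all regularity parameters.

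**Assumption 1** (Regularity). In every environment, $K^{-1}I\preceq\Sigma^e\preceq KI$ and $\mathbb E^ey^2\le K$. Each $x_j$ and the noise have sub-Gaussian norm at most $K$.

### 3.3 SELECTING INVARIANT FEATURES

Let $\beta^S$ minimize $\mathcal R$ among vectors supported on $S$. The loss-difference penalty used by Zhou et al. (2022) and Du and Banerjee (2025) is
$$\mathcal J(S)=\operatorname{avg}_e\Big[\mathcal R^e(\beta^S)-\min_{\operatorname{supp}v\subseteq S}\mathcal R^e(v)\Big].$$
We assume that exhaustive search with this penalty succeeds with a margin.

**Assumption 2** (Margin at level $s$). For some $0\le\rho\le K$ and all $|S|\le s$,
$$\mathcal R(\beta^S)+\rho\,\mathcal J(S)\ \ge\ \mathcal R(\beta^*)+K^{-1}\|\beta^S-\beta^*\|^2. \tag{2}$$

*Remark 1.* Up to eigenvalue factors, the quantitative identification condition of Fan et al. (2024) is $\|r_S(\beta^*)\|^2\le\rho_0\mathcal J(S)$. It implies (2) after enlarging $K$, because
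$$\mathcal R(\beta^S)-\mathcal R(\beta^*)\ge\frac{\|\beta^S-\beta^*\|^2}{2K}-2K\|r_S(\beta^*)\|^2.\qquad\square$$

### 3.4 MEASURING COVARIATE SHIFT

Put
$$\pi^e_j=\frac{\Sigma^e_{jj}}{\Sigma_{jj}},\qquad M^e_{jl}=\Sigma^e_{jl}-\pi^e_j\Sigma_{jl}=\Sigma^e_{jj}\left(\frac{\Sigma^e_{jl}}{\Sigma^e_{jj}}-\frac{\Sigma_{jl}}{\Sigma_{jj}}\right).$$
The last factor compares the slope of $x_l$ on $x_j$ in environment $e$ with the pooled slope. Note that $M^e_{jj}=0$.

**Definition 1** (Slope shift).
$$D^*=\sum_{(j,l):\ j\in S^*\text{ or }l\in S^*}|M_{jl}|^2.$$

## 4 EFFICIENT SPARSE IRM

### 4.1 THEORETICAL RESULTS

**Theorem 1** (Upper bound). *For every $K$ there is a constant $C$ with the following property. Suppose that Assumption 1 holds, that Assumption 2 holds at level $Ck$, and that $D\ge\max(1,D^*)$. Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and*
$$n\ge C\left(k^2+\frac{k}{\varepsilon^2}\right)\log\frac{dm}{\delta}.$$
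*Given $k,K,D,\varepsilon,\delta$, Algorithm 1 returns a $Ck$-sparse vector $\hat\beta$ with $\|\hat\beta-\beta^*\|\le\varepsilon$, with probability at least $1-\delta$. The number of arithmetic operations and random draws is at most*
$$C\,nmd^2+(2/\varepsilon)^{CD}\,md^2\log(1/\delta).$$
*If $\varepsilon<\frac12\min_{j\in S^*}|\beta^*_j|$, the $k$ entries of $\hat\beta$ largest in magnitude are exactly $S^*$.*

*Remark 2.* Fix $K$, $m$ and $D$. Once $n\gtrsim k^2\log d$, the theorem gives squared error $O(k\log d/n)$ in polynomial time. Ordinary sparse regression is a special case, and its minimax rate is $k\log(d/k)/n$ (Raskutti et al., 2011). □

The randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some constant fraction, randomized time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates that fraction of the clauses.

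**Theorem 2** (Lower bound). *Assume the randomized Gap-ETH. There are constants $K,\varepsilon_0,c>0$ for which the following holds. Consider the models that satisfy Assumption 1, Assumption 2 at every level, and $D^*\le D$. No algorithm with running time $2^{cD}\mathrm{poly}(d)$ achieves $\|\hat\beta-\beta^*\|\le\varepsilon_0$ with probability $2/3$ on all of them. If $D=D(d)$ and $D(d)/\log d\to\infty$, no polynomial-time algorithm does so.*

*Both statements hold for two Gaussian environments that share the same law of $(x_{S^*},y)$.*

*Remark 3.* In the hard instances, all of the shift comes from pairs consisting of one invariant and one spurious feature. Definition 1 therefore cannot be restricted to pairs inside $S^*$. □

### 4.2 PROOF SKETCHES

Define the heterogeneity of feature $j$ by $h^e_j(\beta)=G^e_j(\beta)-\pi^e_jr_j(\beta)$. It vanishes exactly when all environments agree on the best correction to $\beta_j$. Write $u=\beta^*-\beta$, $r^*=r(\beta^*)$ and $h^*=h(\beta^*)$. Then
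$$r(\beta)=r^*+\Sigma u,\qquad h_j(\beta)=h^*_j+M_ju,\qquad r^*_{S^*}=0,\qquad h^*_{S^*}=0, \tag{3}$$
where $M_ju=\big((M^eu)_j\big)_e\in\mathbb R^m$.

Applying the margin to the sets $S^*\cup\{j\}$ shows that $|r^*_j|\lesssim|h^*_j|$ for all but $O(D)$ features. So at the true predictor, nearly every useful spurious feature reveals itself by its heterogeneity. At any other predictor, the unknown term $M_ju$ corrupts this test.

There are two cases. If the corruption is small, we move toward $\beta^*$ by fitting the features that pass the test or by pruning those that fail it. If the corruption is large, then $M$ carries information about $u$. We apply $M$ to a Gaussian vector, threshold, and apply $M^\top$. With probability $\varepsilon^{O(D)}$, the result has constant correlation with $u$. A constant number of successful steps halves the error, and an invariance objective recognizes the successful run.

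For Theorem 2, we make the invariant sets of two environments coincide with the independent sets of a graph. Random vertex weights give the best independent set a constant margin, with a probability that is exponentially small at an arbitrarily slow rate. Full proofs are in Appendices A–C.

### 4.3 EFFICIENT ALGORITHMS

Let $\operatorname{proj}_s$ keep the $s$ entries of largest magnitude. For a scalar or a vector in $\mathbb R^m$, let $\operatorname{shrink}(a,\lambda)=(1-\lambda/|a|)_+\,a$. Set
$$\xi=C_0\sqrt{\log(dm/\delta)/n},\qquad \tilde M^e_{jl}=\operatorname{shrink}(\hat M^e_{jl},\xi).$$
We write $\|\tilde M_j\|^2=\sum_l|\tilde M_{jl}|^2$ and $\tilde M^\top p=\operatorname{avg}_e(\tilde M^e)^\top p^e$.

Let $\Lambda=2K^2$ and $q=\lceil16K^{10}D\rceil$. The constants $C_0,C_2,C_3,\alpha,\eta,\kappa,N_0$ depend only on $K$ and are fixed in the proofs. We put $\theta=\alpha^4$ and $s=k+\lceil k/\kappa^2\rceil$.

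**Procedure** $\mathrm{Step}(\beta,t)$. Here $t$ is the current error scale, and $\hat r,\hat h$ are evaluated at $\beta$.

1. Set $\lambda_j=\theta t\,\big(1/k+\|\tilde M_j\|^2/D\big)^{1/2}$ and $U=\{j:|\beta_j|+|\hat r_j|>2\lambda_j\}$.
2. Set $w_j=\Lambda(|\hat h_j|+3\lambda_j)$ and $f_j=\operatorname{shrink}(\hat r_j,w_j)$.
3. Draw $Y$ uniformly from the subsets of $H=\{j:|f_j|\ge\theta t/\sqrt q\}$ that have at most $q$ elements.
4. Choose one of four directions uniformly at random.
   - *Stay:* $v=0$.
   - *Fit:* $v=\hat\Sigma f_{Y^c}$.
   - *Prune:* $v=-\beta_P$, where $P=Y\cup\{j:|\hat h_j|+\lambda_j\ge\alpha|\beta_j|\}$.
   - *Explore:* let $L=C_2\log(2K/t)$ and draw $z\sim N\big(0,\frac{\theta^2t^2}{DL}I\big)$. Set $p_j=\operatorname{shrink}(\tilde M_jz,\lambda_j/2)$ for $j\in U$ and $p_j=0$ otherwise. Take $v=\tilde M^\top p$.
5. Return $\operatorname{proj}_s(\beta+\eta v)$.

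**Algorithm 1** (Sparse IRM by randomized hard thresholding). Start from $\beta=0$ and $t=K$. While $t>\varepsilon$, carry out the following phase.

1. Run $\lceil(2K/\varepsilon)^{C_3D}\log(1/\delta)\rceil$ independent trials. Each starts at $\beta$ and applies Step at the scales $(1-\kappa)^it$ for $i=0,\dots,N_0-1$.
2. *Clean* each result $b$ by zeroing the coordinates with $|b_j|\le|\hat G_j(b)|$.
3. Replace $\beta$ by the cleaned result that minimizes $\hat Q(b)=\hat{\mathcal R}(b)+4K^2\|\hat G_{\operatorname{supp}b}(b)\|^2$, and halve $t$.

The output is the final $\beta$.

## 5 EXAMPLES

**Proposition 1.** *Under Assumption 1, the slope shift obeys the following bounds.*

*(a) In every model, $D^*\le8K^6k$.*

*(b) (Anti-causal models.) Suppose the features outside $S^*$ equal $\zeta^ey+\nu^e$, where $\nu^e$ is uncorrelated with $x_{S^*}$. The loadings $\zeta^e$ and the covariance of $\nu^e$ may vary with $e$. If $\Sigma^e_{S^*S^*}$ is the same in all environments, or diagonal in all environments, then $D^*\le8K^6$.*

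*(c) (Low-rank shifts.) We have $D^*\le4K^4\operatorname{avg}_e\|\Sigma^e-\Sigma\|_F^2$. In particular, $D^*\le4K^6\ell$ if each $\Sigma^e-\Sigma^1$ has rank at most $\ell$.*

*(d) (Overlap.) Suppose $x$ is centered Gaussian in each environment, and any two of its laws are within total variation distance $1-\omega$. Then $D^*\le C_K\log(1/\omega)$.*

Part (c) includes dense shifts. For example, let the invariant features have covariance $I\pm\frac1{2k}\mathbf 1\mathbf 1^\top$ and equal coefficients. This is a rank-one shift, yet no nonempty proper subset of those features is invariant.

The model of Du and Banerjee (2025) falls under (b). There $y=\gamma^\top x_{\rm inv}+\epsilon_{\rm inv}$, with noise variance $\sigma^2$. Spurious feature $j$ is $\zeta_jy$ plus independent centered noise of variance $\psi^e_j$, and nothing else depends on $e$. Let $\psi_j=\operatorname{avg}_e\psi^e_j$.

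**Proposition 2.** *In this model, suppose Assumption 1 holds and $|\psi^{\bullet}_j-\psi_j|^2\ge\tau\psi_j$ for every spurious $j$, where $\psi^\bullet_j=(\psi^e_j)_e$. Then (2) holds for all $S$ with*
$$\rho=\frac{2K}{\tau}\Big(1+\sigma^2\sum_j\zeta_j^2/\psi_j\Big).$$

Theorem 1 therefore gives efficient recovery without an error floor in their model, whenever the total spurious signal-to-noise ratio and $1/\tau$ are bounded.

*Remark 4.* A change of algorithm is needed for this. In their model, the gradient of the penalty $\operatorname{avg}_e\|\nabla\mathcal R^e\|^2$ at $\beta^*$ has invariant block $-8\sigma^2\|\zeta\|^2\Sigma_{S^*S^*}\gamma$. The gradient of the risk vanishes on that block. Hence, when $\sigma\zeta\neq0$, the vector $\beta^*$ is not a fixed point of population IHT on the penalized risk, for any positive penalty weight. □

## 6 CONCLUSIONS

For well-conditioned linear models with a constant IRM margin, the worst-case cost of a small constant accuracy is $2^{\Theta(D)}$ up to polynomial factors, with the lower bound resting on Gap-ETH. Bounded slope shift allows exact selection in polynomial time, however many invariant features there are.

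The constants in our analysis are large, and we make no claim about practical running times. Two questions remain open: whether the factor $\log(1/\varepsilon)$ in the exponent is necessary, and whether the requirement $n\gtrsim k^2\log d$ can be lowered.

## A PRELIMINARIES

In Appendices A and B, the symbol $\lesssim$ hides constants that depend only on $K$, and not on $\alpha$ or $s$. Assumption 1 gives
$$K^{-2}\le\pi^e_j\le K^2,\qquad\|M^e\|_{\rm op}\le2K^3,\qquad\|\beta^*\|\le K,\qquad\|G^e(\beta^*)\|\le K.$$
The last two bounds hold because $\beta^{*\top}x$ is an orthogonal projection of $y$ in every environment. By Proposition 1(a) we may replace $D$ by $\min(D,8K^6k)$, so $q\lesssim k$.

Convexity of $\mathcal R$ gives
$$\mathcal R(\beta)-\mathcal R(\beta^*)\le2\,r(\beta)^\top(\beta^*-\beta). \tag{4}$$

### A.1 CONSEQUENCES OF THE MARGIN

**Lemma 1.** *Let $\beta$ be $s$-sparse with support $T$, and put $g=\|G_T(\beta)\|$. Then*
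$$\frac{\|\beta-\beta^*\|^2}{2K}\le\mathcal R(\beta)-\mathcal R(\beta^*)+2K^2g^2.$$

*Proof.* We have $\|\beta-\beta^T\|=\|\Sigma_{TT}^{-1}r_T(\beta)\|\le Kg$. Since $\mathcal R(\beta^T)\le\mathcal R(\beta)$,
$$\mathcal J(T)\le\operatorname{avg}_e\,G^e_T(\beta)^\top(\Sigma^e_{TT})^{-1}G^e_T(\beta)\le Kg^2.$$
Substitute this bound and $\|\beta^T-\beta^*\|^2\ge\frac12\|\beta-\beta^*\|^2-K^2g^2$ into (2). □

**Lemma 2.** *The set $B=\{j:|r^*_j|>\Lambda|h^*_j|\}$ is disjoint from $S^*$ and has at most $q$ elements.*

*Proof.* Disjointness follows from (3). Fix $j\in B$ and let $S=S^*\cup\{j\}$. Put $A_j=\Sigma_{S^*S^*}^{-1}\Sigma_{S^*j}$, regarded as a vector supported on $S^*$. Let $v_j=e_j-A_j$ and $\sigma_j=v_j^\top\Sigma v_j\in[K^{-1},K]$. Then
$$\beta^S=\beta^*+\frac{r^*_j}{\sigma_j}v_j,\qquad\mathcal R(\beta^*)-\mathcal R(\beta^S)=\frac{(r^*_j)^2}{\sigma_j}.$$

Because $r_S(\beta^S)=0$, we have $\mathcal J(S)\le K\|h_S(\beta^S)\|^2$. So (2) and (3) give
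$$K^{-2}|r^*_j|\le\|h_S(\beta^S)\|\le|h^*_j|+K|r^*_j|\,\|(Mv_j)_S\|.$$
As $j\in B$, it follows that $\|(Mv_j)_S\|\ge1/(2K^3)$.

Since $M_{jj}=0$,
$$\|(Mv_j)_S\|^2\le2\sum_{l\in S^*}|M_{lj}|^2+2\|MA_j\|^2.$$
The matrix with columns $A_j$ has operator norm at most $K^2$, and its rows outside $S^*$ vanish. Summing over $j\in B$ therefore gives $|B|/(4K^6)\le2D^*+2K^4D^*$. □

### A.2 SAMPLING ERROR

Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality (Vershynin, 2018, Section 2.8) and a union bound, with probability at least $1-\delta/2$ all entries of $\hat\Sigma^e-\Sigma^e$ and $\hat G^e(\beta^*)-G^e(\beta^*)$ are $\lesssim\sqrt{\log(dm/\delta)/n}$.

The entries of $M^e$ and $h^*$ are Lipschitz functions of these moments near their true values. Choose $C_0$ so that all four kinds of error are at most $\xi$, and condition on this event from now on. Then
$$|\tilde M^e_{jl}|\le|M^e_{jl}|,\qquad|\tilde M^e_{jl}-M^e_{jl}|\le2\xi.$$
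By linearity, every entry of $\hat G(\beta)$, $\hat r(\beta)$ and $\hat h(\beta)$ has error at most $\xi(1+\|u\|_1)$. This holds simultaneously for all $\beta$, where $u=\beta^*-\beta$.

**Lemma 3** (Recognizing a good trial). *Suppose $s\xi$ is below a sufficiently small constant depending on $K$. For every $s$-sparse $\beta$, with cleaned version $\beta'$,*
$$\hat Q(\beta)-\hat{\mathcal R}(\beta^*)\ge\frac{\|u\|^2}{4K}-O_K(s\xi^2),\qquad\hat Q(\beta')-\hat{\mathcal R}(\beta^*)\lesssim\|u\|^2+s\xi^2.$$

*Proof.* We have $\mathcal R(\beta)-\mathcal R(\beta^*)=2r^{*\top}u+u^\top\Sigma u$, and the same identity holds empirically. The two differences are therefore within $2\xi\sqrt{2s}\|u\|+2s\xi\|u\|^2$ of each other. On any $2s$ coordinates, $\hat G(\beta)-G(\beta)$ has norm at most $\xi\sqrt{2s}+2s\xi\|u\|$. Lemma 1 and the inequality $2ab\le a^2+b^2$ now give the first claim.

For the second claim, let $T=\operatorname{supp}\beta'$ and $\phi=\|u\|+\xi\sqrt s$. By (1), $\|\hat G_{S^*}(\beta)\|\lesssim\phi$. On $T\setminus S^*$ we have $|\hat G_j(\beta)|<|\beta_j|=|u_j|$. Hence $\|G_{T\cup S^*}(\beta)\|\lesssim\phi$.

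A coordinate removed by cleaning has size $|u_j|$ if it lies outside $S^*$, and size at most $|\hat G_j(\beta)|$ if it lies inside. Hence $\|\beta-\beta'\|\lesssim\phi$. Both $\|\beta'-\beta^*\|$ and $\|G_{T\cup S^*}(\beta')\|$ are therefore $\lesssim\phi$. Apply (4) at $\beta'$, followed by the error bounds above. □

**Lemma 4** (Hard thresholding). *For $b\in\mathbb R^d$ and $T=\operatorname{supp}(\operatorname{proj}_sb)\cup S^*$,*
$$\|\operatorname{proj}_sb-\beta^*\|\le(1+\kappa)\|(b-\beta^*)_T\|.$$

*Proof.* The vector $\operatorname{proj}_sb-\beta^*$ differs from $(b-\beta^*)_T$ by the discarded entries of $b$ in $S^*$, of which there are at most $k$. If any of them is nonzero, then at least $s-k$ retained entries lie outside $S^*$, and each is at least as large. So the discarded entries have norm at most $\sqrt{k/(s-k)}\,\|(b-\beta^*)_T\|$. □

## B PROOF OF THEOREM 1

### B.1 ONE STEP MAKES PROGRESS

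**Lemma 5.** *There are constants $\alpha,C_1,C_2,C'$, depending only on $K$, such that the following holds. Let $\beta$ be $s$-sparse, let $t/2\le\|u\|\le t\le K$, and assume*
$$\xi\,(1+\sqrt{2s}\,t)\le\frac{\theta t}{32\sqrt k}. \tag{5}$$
*With probability at least $(t/2K)^{C'D}$, the direction chosen by $\mathrm{Step}(\beta,t)$ satisfies*
$$v^\top u\ge\theta^2t^2/8\qquad\text{and}\qquad\|v_T\|\le C_1t\ \text{ for all }|T|\le3s. \tag{6}$$

*Proof.* We take $\alpha$ sufficiently small in terms of $K$, and first record four facts.

- **(F1)** We have $\lambda_j\ge\theta t/\sqrt k$. Also $\|\lambda_{S^*}\|\le\sqrt2\,\theta t$, because $\sum_{j\in S^*}\|\tilde M_j\|^2\le D$.
- **(F2)** By (5), the errors in $\hat r_j$, $\hat h_j$, $(\hat\Sigma u)_j$ and $\tilde M_ju$ are at most $\theta t/(16\sqrt k)\le\lambda_j/16$.
- **(F3)** On $U$ we have $\lambda_j\le|\beta_j|+|r_j(\beta)|$, so $\|\lambda_U\|\lesssim1$.
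- **(F4)** Call an array $p$ *tame* if $\|p\|\lesssim t$ and $\sum_j|p_j|\lesssim t\sqrt k/\theta$. For tame $p$, the vector $\hat\Sigma p$ or $\tilde M^\top p$ has norm $\lesssim t+\xi\sqrt{sk}\,t/\theta\lesssim t$ on any $3s$ coordinates. An array is tame whenever $|p_j|\le(c_j-\lambda_j/8)_+$ with $\|c\|\lesssim t$, since $(c_j-\lambda_j/8)_+\le2c_j^2/\lambda_j$.

Define $a_j=(|\tilde M_ju|-\lambda_j)_+$ for $j\in U$, and $a_j=0$ otherwise.

**Case 1: $\|a\|\ge\theta t$.** We show that *Explore* succeeds.

Write $z=\gamma u+z^\perp$ with $z^\perp\perp u$. Then $\gamma$ and $z^\perp$ are independent. The standard deviation of $\gamma$ lies between $\theta/\sqrt{DL}$ and $2\theta/\sqrt{DL}$. Bounding its density on $[1,2]$ from below gives
$$\Pr(1\le\gamma\le2)\ge\exp(-4DL/\theta^2).$$

Let $\nu_j=\tilde M_jz^\perp$ and $b_j=(|\nu_j|-\lambda_j/4)_+$ for $j\in U$, with $b_j=0$ otherwise. The vector $\nu_j$ is centered Gaussian, and $\mathbb E|\nu_j|^2\le\lambda_j^2/L$. Diagonalizing its covariance and applying Jensen's inequality gives $\mathbb E\exp\big(L|\nu_j|^2/(4\lambda_j^2)\big)\le\sqrt2$. Integrating the resulting tail bound gives
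$$\mathbb Eb_j^2\le8\lambda_j^2L^{-1}e^{-L/64}.$$
By (F3), we can choose $C_2$ so that $\mathbb E\|b\|^2\le\theta^4t^2/2$. With probability at least $\frac12\exp(-4DL/\theta^2)$, we therefore have both $\gamma\in[1,2]$ and $\|b\|\le\theta^2t$.

On this event, the identity $p_j=\operatorname{shrink}(\gamma\tilde M_ju+\nu_j,\lambda_j/2)$ and (F2) give
$$a_j-b_j\le|p_j|\le\big(2|M_ju|+b_j-\lambda_j/8\big)_+.$$
So $p$ is tame and $\|p\|\ge\theta t-\theta^2t$. In the averaged inner product on $\mathbb R^m$,
$$\langle p_j,\gamma\tilde M_ju\rangle=|p_j|\big(|p_j|+\lambda_j/2\big)-\langle p_j,\nu_j\rangle\ge|p_j|^2-|p_j|b_j.$$
Summing over $j$ gives $\gamma\,v^\top u\ge\|p\|(\|p\|-\|b\|)\ge\theta^2t^2/4$. This proves (6) in Case 1.

**Preparation for the other cases.** Assume from now on that $\|a\|<\theta t$. By (3) and (F2),
$$|\hat h_j-h^*_j|\le a_j+2\lambda_j\qquad(j\in U). \tag{7}$$

Since $|f_j|\le|r_j(\beta)|$, we have $|H|\lesssim q/(\theta t)^2$. The set $H$ thus has at most $\big(O_K(1)/(\theta t)\big)^{2q}$ subsets of size at most $q$. By Lemma 2, the event $Y=H\cap B$ has probability at least the reciprocal of this number. We work on that event, on which
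$$\|f_{B\setminus Y}\|\le\theta t,\qquad\|f_{B\setminus Y}\|_1\le\theta t\sqrt q. \tag{8}$$

**Case 2: $\|f_{B^c}\|\ge\alpha t$.** We show that *Fit* succeeds.

Take $j\notin B$ with $f_j\ne0$. Then $j\in U$. Using $|r^*_j|\le\Lambda|h^*_j|$ and (7),
$$|\hat r_j-(\hat\Sigma u)_j|=|\hat r_j(\beta^*)|\le\Lambda\big(|\hat h_j|+a_j+2\lambda_j\big)+\lambda_j/16\le w_j+\Lambda a_j-\tfrac32\lambda_j.$$
Since $|\hat r_j|=|f_j|+w_j$, it follows that
$$\operatorname{sign}(f_j)\,(\hat\Sigma u)_j\ge|f_j|-\Lambda a_j+\tfrac32\lambda_j. \tag{9}$$

In particular, $|f_j|\le(|(\Sigma u)_j|+\Lambda a_j-\lambda_j)_+$ outside $B$. Together with (8) and $q\lesssim k$, this shows that $f_{Y^c}$ is tame.

Now multiply (9) by $|f_j|$ and sum. By (8) and (F2), the coordinates in $B\setminus Y$ contribute $O_K(\theta t^2)$. Hence
$$v^\top u\ge\|f_{B^c}\|^2-O_K(\theta t^2)\ge\alpha^2t^2/2,$$
which proves (6).

**Case 3: $\|\beta_{P\setminus S^*}\|\ge\alpha t$.** We show that *Prune* succeeds.

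Every $j\in P\cap S^*$ satisfies $\alpha|\beta_j|\le a_j+3\lambda_j$. On $U$ this follows from (7), because $Y\cap S^*=\emptyset$. Outside $U$ it follows from $|\beta_j|\le2\lambda_j$. By (F1),
$$\|\beta_{P\cap S^*}\|\le6\theta t/\alpha=6\alpha^3t. \tag{10}$$
This bound does not use the hypothesis of Case 3.

Outside $S^*$ we have $-\beta_j=u_j$. Therefore $v^\top u\ge\alpha^2t^2-6\alpha^3t^2$ and $\|v\|\le2t$, which proves (6).

**One of the cases must occur.** Suppose none does. Let $T=P^c$ and $\beta'=\beta_T$. Then $T\subseteq U\cap\operatorname{supp}\beta$ and $T\cap Y=\emptyset$. By (10), $\|\beta-\beta'\|\lesssim\alpha t$.

On $T\setminus S^*$ we have $|\hat h_j|+\lambda_j<\alpha|u_j|$. On $S^*\cap U$ we have $|\hat h_j|+\lambda_j\le a_j+3\lambda_j$. So on $T\cup(S^*\cap U)$, each of $\hat h$, $\lambda$ and $w$ has norm $\lesssim\alpha t$. The same is true of $f$, by (8) and the failure of Case 2.

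We have $|\hat r_j|\le|f_j|+w_j$ everywhere, and $|\hat r_j|\le2\lambda_j$ on $S^*\setminus U$. Using (F2) and $G_j=h_j+\pi_jr_j$, we obtain
$$\|r_{T\cup S^*}(\beta)\|\lesssim\alpha t,\qquad\|G_T(\beta)\|\lesssim\alpha t.$$
The same two bounds hold at $\beta'$. Lemma 1 and (4) then give $\|\beta'-\beta^*\|^2\lesssim\alpha t^2$. For small $\alpha$, this contradicts $\|u\|\ge t/2$.

The required direction is chosen with probability $1/4$. In every case the total success probability is at least $(t/2K)^{C'D}$ for a suitable $C'$. □

### B.2 COMPLETING THE PROOF

Set $\eta=\theta^2/(8C_1^2)$ and $\kappa=\theta^4/(256C_1^2)$, with $C_1\ge1$. Suppose (6) holds, and let $T$ be any set of at most $3s$ coordinates that contains $\operatorname{supp}u$. Then
$$\|(u-\eta v)_T\|^2\le t^2-\eta\theta^2t^2/4+\eta^2C_1^2t^2=(1-4\kappa)t^2.$$
By Lemma 4, the new error is at most $(1+\kappa)(1-2\kappa)t\le(1-\kappa)t$. If $\|u\|<t/2$, then *Stay* achieves the same bound.

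Suppose a phase begins with $\|\beta-\beta^*\|\le t$, as the first phase does. With probability at least $(\varepsilon/2K)^{C''D}$, where $C''$ depends on $K$ and $N_0$, a given trial succeeds at all $N_0$ steps. Its error is then at most $(1-\kappa)^{N_0}t$. If some trial succeeds, Lemma 3 shows that the selected vector has squared error
$$\lesssim(1-\kappa)^{2N_0}t^2+s\xi^2.$$

Choose $N_0$ so that the first term contributes at most $t^2/8$. Then choose $C$ in the sample size so large that three conditions hold:

- the second term contributes at most $\varepsilon^2/8$;
- $s\xi$ is small enough for Lemma 3;
- inequality (5) holds at every scale of at least $(1-\kappa)^{N_0}\varepsilon$.

This is possible because $s=O_K(k)$, so the conditions only ask that $k\xi$ and $\xi\sqrt k/\varepsilon$ be small. The phase then ends with error at most $t/2$.

There are at most $\log_2(2K/\varepsilon)$ phases. For large $C_3$, all of them contain a successful trial with probability at least $1-\delta/2$. The moments take $O(nmd^2)$ operations to compute, and each step or evaluation takes $O(md^2)$. This gives the running time. The claim about $S^*$ follows from $\|\hat\beta-\beta^*\|_\infty\le\varepsilon$. □

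## C PROOF OF THEOREM 2

The linear-size reductions of Papadimitriou and Yannakakis (1991) turn Gap-ETH into the following statement. There are constants $\Delta$, $\delta_0\in(0,1)$ and $c_0>0$ such that no randomized $O(2^{c_0N})$-time algorithm finds, in every $N$-vertex graph of maximum degree $\Delta$, an independent set within $\delta_0N$ of the maximum size. Fix such a graph, with adjacency matrix $A$.

**Creating a margin.** Choose an integer $\ell$ with $e^{2/\ell}\le2^{c_0/4}$, and let $W=\lceil2(\ell+1)/\delta_0\rceil$. Draw vertex weights $w_j$ independently and uniformly from $\{W,\dots,W+\ell+1\}$. Call $w$ *stable* if some independent set $S^*$ satisfies
$$w(S^*)-w(S)\ge|S\triangle S^*|\qquad\text{for every independent set }S. \tag{11}$$

Take any weights in $\{W+1,\dots,W+\ell\}^N$ and choose a maximum-weight independent set. Add one to the weights on that set, and subtract one from the others. The result is stable. This map is injective, because the chosen set is the unique maximizer of the new weights. Hence
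$$\Pr(w\text{ is stable})\ge\Big(\frac{\ell}{\ell+2}\Big)^N\ge2^{-c_0N/4}.$$

Assume that $w$ is stable. All weights are within a factor $1+\delta_0/2$ of each other, so $|S^*|$ is within $\delta_0N/2$ of the maximum size.

**The environments.** Let $\tau=1/(4\Delta)$ and $b_j=\sqrt{w_j/(8WN)}$, so that $1/(8N)\le b_j^2\le1/(4N)$. In the two environments, $(x,y)$ is centered Gaussian with covariance
$$\begin{pmatrix}I\pm\tau A&b\\b^\top&1\end{pmatrix}.$$
The eigenvalues lie in $[1/4,7/4]$, and sampling does not require knowledge of $S^*$.

Here $\Sigma=I$ and $\beta^S=b_S$. Also $\mathcal R(\beta^S)=1-w(S)/(8WN)$ and $G^\pm_S(\beta^S)=\mp\tau(Ab_S)_S$. Since $S^*$ is independent, $\beta^*=b_{S^*}$ satisfies (1), and $(x_{S^*},y)$ has the same law in both environments. Moreover $M^\pm=\pm\tau A$, so $D^*\le N$.

**Checking the margin.** For any $S$, let $X$ be the set of its vertices that have a neighbor in $S$. Then $\mathcal J(S)\ge\tau^2|X|/(16N)$. Applying (11) to the independent set $S\setminus X$ gives
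$$w(S^*)-w(S)\ge|S\triangle S^*|-(2W+1)|X|.$$
With $\rho=6/\tau^2$, we obtain
$$\mathcal R(\beta^S)+\rho\mathcal J(S)-\mathcal R(\beta^*)\ge\frac{|S\triangle S^*|}{8WN}\ge\frac{\|\beta^S-\beta^*\|^2}{2W}.$$
So both assumptions hold with the constant $K=\max(2W,\rho)$.

**Decoding.** Suppose $\|\hat\beta-\beta^*\|\le\varepsilon_0$. Then $\hat S=\{j:\hat\beta_j>b_j/2\}$ satisfies $|\hat S\triangle S^*|\le32\varepsilon_0^2N$. Delete from $\hat S$ the endpoints of a maximal matching inside it. Every matched edge has an endpoint outside $S^*$, so an independent set of size at least $|S^*|-96\varepsilon_0^2N$ remains. Take $\varepsilon_0^2=\delta_0/192$.

Now suppose an algorithm as in the theorem exists with $c=c_0/4$. Draw $O(2^{c_0N/4})$ weight vectors. For each of them and each $k\le N$, run the algorithm with $D=N$ on simulated samples, stopping it at its time bound. Return the largest independent set found. This solves the graph problem in time $2^{c_0N/2}\mathrm{poly}(N)$, a contradiction.

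For the second statement, append independent standard Gaussian features until $d=\lceil2^{c'N}\rceil$. This changes neither the margin nor $D^*$, and $D(d)\ge N$ for large $N$. A polynomial-time algorithm gives the same contradiction when $c'$ is small enough. □

## D PROOFS FOR THE EXAMPLES

*Proof of Proposition 1.*

(a) Every row and every column of $M^e$ has norm at most $2K^3$. The sum defining $D^*$ involves $k$ rows and $k$ columns.

(b) Under either hypothesis, the $S^*\times S^*$ block of $M^e$ vanishes. The off-diagonal block of $\Sigma^e$ is $\mathbb E^e[x_{S^*}y]\,(\zeta^e)^\top$. It has rank at most one, so its Frobenius norm is at most $K$. The same bound holds for its average over environments. Each of the two off-diagonal blocks of $M^e$ therefore has Frobenius norm at most $K+K^3\le2K^3$.

(c) We have $M^e=(\Sigma^e-\Sigma)-\operatorname{diag}(\pi^e-1)\,\Sigma$ and $|\pi^e_j-1|\le K|\Sigma^e_{jj}-\Sigma_{jj}|$. Hence $\|M^e\|_F\le2K^2\|\Sigma^e-\Sigma\|_F$. In the low-rank case,
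$$\operatorname{avg}_e\|\Sigma^e-\Sigma\|_F^2\le\operatorname{avg}_e\|\Sigma^e-\Sigma^1\|_F^2\le K^2\ell.$$

(d) Let $\mu_i\in[K^{-2},K^2]$ be the eigenvalues of $(\Sigma^1)^{-1}\Sigma^e$, and let $p^e$ be the density of $x$ in environment $e$. Then
$$\omega\le\int\min(p^e,p^1)\le\int\sqrt{p^ep^1}=\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{1/2}\le\exp\Big(-c_K\sum_i(\mu_i-1)^2\Big).$$
Since $\|\Sigma^e-\Sigma^1\|_F^2\le K^2\sum_i(\mu_i-1)^2$, the claim follows from (c). □

*Proof of Proposition 2.* Let $\beta=\beta^S$ and $V=\sum_j\psi_j\beta_j^2$. All sums run over the spurious features. For spurious $j\in S$ we have $G^e_j(\beta)=-(\psi^e_j-\psi_j)\beta_j$, so $\mathcal J(S)\ge\tau V/K$.

The pooled normal equation for such a feature is $\zeta_j\mathcal R(\beta)=\psi_j\beta_j$. Hence $\sum_j\zeta_j\beta_j=V/\mathcal R(\beta)$. Regressing on all features shows that
$$\mathcal R(\beta)\ge\frac{\sigma^2}{1+\sigma^2\sum_j\zeta_j^2/\psi_j}.$$

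Finally, $r^*_j=\sigma^2\zeta_j$ on the spurious features, and $r^*_j=0$ elsewhere. With $u=\beta^*-\beta$,
$$\mathcal R(\beta)-\mathcal R(\beta^*)=u^\top\Sigma u-\frac{2\sigma^2V}{\mathcal R(\beta)}\ge\frac{\|u\|^2}{K}-\rho\,\mathcal J(S).\qquad\square$$
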